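\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\co}{{\rm co}}
\newcommand{\eps}{\varepsilon}
\newcommand{\envend}{\hfill$\triangle$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Joint Design of Ellipsoidal Cells and Controllers in State-feedback Abstractions: A Sharp Threshold for Symmetric Data and Few Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state-feedback abstractions that connect ellipsoidal cells by local affine controllers. Under polytopic disturbances, one transition can be designed by semi-definite programming as long as one of its two cells is given. We ask how much of this tractability remains when both cells are unknown. The transition graph is prescribed, and the disturbances, constraints and starting cells are symmetric about nominal values. Given that some design tolerates the disturbances, the task is to compute, to a prescribed numerical accuracy, a design that tolerates them after scaling by a factor $\theta$. For a bounded number of transitions, we show that this takes polynomial time for every $\theta<\sqrt3/2$. For every $\theta>\sqrt3/2$ it is NP-hard, already for a linear time-invariant system with one unknown cell and two transitions. For piecewise-affine dynamics and an unbounded number of transitions, it is NP-hard for every $\theta>0$. Two analytical examples show where the constant comes from.
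\end{abstract}

\section{Introduction}

Symbolic control replaces a dynamical system by a finite model, on which a controller can be found by graph algorithms \cite{tabuada}. The choice of the cells largely determines both the size of the model and the specifications that it can enforce. It is therefore natural to treat the cells as design variables.

Egidio, Alves Lima and Jungers \cite{egidio} introduced \emph{state-feedback abstractions}, in which each transition is a local controller that sends a whole cell into another one. For ellipsoidal cells, affine controllers and polytopic disturbances, they characterized the existence of a transition by linear matrix inequalities (LMIs) with one scalar multiplier for each vertex of the disturbance set. They observed that the problem stays convex if the final cell is free and the starting cell is given, and they proposed the design of the positions and shapes of the cells as future work. Later, Calbert, Egidio and Jungers \cite{calbert} obtained a convex program for a free starting cell and a given final cell, and used it to grow a tree of cells backwards from the target.

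Both methods fix one end of each transition. When both ends are free, the multipliers and the shapes appear in products. The classical remedy is to use one multiplier for the whole disturbance set and to search over its value \cite{boyd,abedor,nazin}. For polytopic disturbances this is conservative. One would like to know how much it loses, and whether a better formulation would recover the exactness of \cite{egidio}.

This paper answers both questions for a prescribed transition graph and data that are symmetric about nominal values. The loss is measured by the factor $\theta$ by which the disturbances must be scaled. The contributions are the following.
\begin{itemize}
\item One multiplier per transition suffices at $\theta=\sqrt3/2$, whatever the dimension and the number of disturbance vertices (Lemma~\ref{lem:one}). For a bounded number of transitions, every $\theta<\sqrt3/2$ can therefore be reached in polynomial time, up to a prescribed numerical accuracy (Theorem~\ref{th:upper}).
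\item Reaching any $\theta>\sqrt3/2$ is NP-hard (Theorem~\ref{th:sharp}). This holds for a linear time-invariant system that must enter one unknown cell and stay there, and also for a tree of bounded size. Unless P${}={}$NP, the classical search thus has the best possible worst-case guarantee.
\item If the graph is part of the input and the dynamics may vary between cells, reaching any constant $\theta>0$ is NP-hard (Theorem~\ref{th:many}).
\end{itemize}

The matrix inequality behind Lemma~\ref{lem:one} is standard in ellipsoidal calculus \cite{kurzhanski}, and the scalar search is the invariant-ellipsoid method of \cite{boyd,abedor,nazin}; see \cite{dinh} for recent work with disturbances in a ball. What we add on this side is the comparison with the exact condition for polytopes. We are not aware of an earlier dimension-free bound for this comparison, or of a hardness result for the joint design.

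NP-hardness is known for general bilinear matrix inequalities \cite{toker}, for feedback with bounded or structured gains \cite{blondel}, and, recently, for static output feedback \cite{lofberg,ahmadi}. These results do not cover the present problem, in which the whole state is measured and the gains have no prescribed structure. Our reductions start from Label Cover \cite{almss,raz} and use its standard list decoding. The intermediate problem in Lemma~\ref{lem:sets} is close in spirit to the $(2+\eps)$-SAT problem of \cite{agh}.

\textbf{Notation:} We write $\oplus$ for the sum of sets, $\co$ for the convex hull and $[m]=\{1,\dots,m\}$. The Euclidean norm and its operator norm are $\|\cdot\|$, and $\B$ is the unit ball. For $S\succeq0$, let $E(S)=S^{1/2}\B$, so that $ME(S)=E(MSM^\top)$. The unit vector of a coordinate $z$ is $e_z$. Linear functions are identified with vectors.

\section{Problem formulation}

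A \emph{skeleton} is a digraph with $T$ edges, loops allowed. Some vertices without incoming edges are designated as \emph{starting} vertices, and the others are \emph{free}. A vertex stands for a nominal state of a piecewise-affine (PWA) system, and an edge for a nominal input that leads to the next nominal state. Along an edge $e=(v,v')$, the deviations from these nominal values obey
\begin{equation}\label{eq:sys}
x^+\in\{A_vx+B_vu\}\oplus\lambda\Omega_v,\qquad u\in\U_e,
\end{equation}
where $\lambda\ge0$ is the \emph{disturbance level}. Each starting vertex has a given cell $\xi_v$. Each free vertex has a region $\X_v$ in which its cell must lie, for instance to avoid obstacles or to stay within one mode. Together these data form an \emph{instance}. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $\Omega_v=-\Omega_v$ is a polytope given by the list of its vertices. Each $\X_v$ and each $\U_e$ is a finite intersection of sets $\{z:\|Uz\|^2\le r\}$ with $r>0$. The starting cells are $E(Q_v)$ with $Q_v\succ0$. The regions, input sets and starting cells lie in $R\B$ for a given $R$. All data are rational.
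\end{assumption}

\begin{definition}[Design]\label{def:design}
A \emph{design at level $\lambda$} consists of an ellipsoid $\xi_v=\{c_v\}\oplus E(Q_v)\subseteq\X_v$ with $Q_v\succ0$ for each free vertex, and a map $\kappa_e$ for each edge $e=(v,v')$, such that
\[
\kappa_e(\xi_v)\subseteq\U_e,\qquad
\{A_vx+B_v\kappa_e(x)\}\oplus\lambda\Omega_v\subseteq\xi_{v'}\quad\text{for all }x\in\xi_v .
\]
It is \emph{affine} if every $\kappa_e$ is affine. An \emph{$\eta$-design} is defined in the same way, with $\eta\B$ added to the right-hand sides of the three inclusions.\envend
\end{definition}

A design is a deterministic state-feedback abstraction in the sense of \cite{egidio}, with the skeleton as its graph. The tolerance $\eta$ accounts for the finite accuracy to which semi-definite programs can be solved.

\begin{problem}[Joint design with ratio $\theta$]\label{pb}
Given an instance and a rational $\eta>0$, either return an affine $\eta$-design at level $\theta$, or report correctly that no affine design at level $1$ exists.\envend
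\end{problem}

This is the test needed to approximate the largest tolerable disturbance level within the factor $\theta$ by bisection.

Any instance with a common input set can be realized in a single PWA system. To do so, number the vertices, add a state $p$ and an input $u_p$ with $p^+=u_p$, use the dynamics of $v$ when $v$ is the integer nearest to $p$, and confine the cell of $v$ to $|p-v|\le1/4$. Designs lift to this system with $u_p=v'$ on the edge $(v,v')$, and they project back from it.

\section{Designing cells with one multiplier per transition}

We first recall the exact test for one disturbance value. It is a consequence of the S-procedure \cite{boyd}, and it is the Schur complement form of the transition LMI in \cite[Theorem~2]{egidio}.

\begin{lemma}[\cite{boyd,egidio}]\label{lem:S}
Let $Q\succ0$ and $S\succeq0$. We have $E(S)\oplus\{\omega\}\subseteq E(Q)$ if some $\beta\in(0,1)$ satisfies
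\begin{equation}\label{eq:S}
\frac{S}{\beta}+\frac{\omega\omega^\top}{1-\beta}\preceq Q .
\end{equation}
When $S\neq0$ and $\omega\ne0$, this condition is also necessary.\envend
\end{lemma}

The multiplier in \eqref{eq:S} depends on $\omega$. The next lemma removes this dependence at a fixed price.

\begin{lemma}\label{lem:one}
Let $Q\succ0$, $S\succeq0$ and $E(S)\oplus\Omega\subseteq E(Q)$, where $\Omega$ contains a nonzero vector. Put $s=\|Q^{-1/2}S^{1/2}\|$ and $\beta=(1+3s^2)/4$. Then $s<1$, and every $\omega\in\Omega$ satisfies
\begin{equation}\label{eq:one}
\omega^\top Q^{-1}\omega\le1-s^2,\qquad
\frac{S}{\beta}+\frac34\,\frac{\omega\omega^\top}{1-\beta}\preceq Q .
\end{equation}
\end{lemma}

\begin{proof}
After a congruence we may take $Q=I$. The case $S=0$ is immediate, so let $S\ne0$. For $\omega\in\Omega\setminus\{0\}$, Lemma~\ref{lem:S} gives $\alpha\in(0,1)$ with
\[
\omega\omega^\top\preceq(1-\alpha)(I-S/\alpha).
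\]
This forces $\alpha\ge s^2$. Hence $s<1$ and $\|\omega\|^2\le1-s^2$. Since $1-\beta=\frac34(1-s^2)$, the second inequality in \eqref{eq:one} reads $\omega\omega^\top\preceq(1-s^2)(I-S/\beta)$. The eigenvalues of $S$ lie in $[0,s^2]$, so it suffices to prove
\[
(1-\alpha)(1-t/\alpha)\le(1-s^2)(1-t/\beta),\qquad 0\le t\le s^2 .
\]
Both sides are affine in $t$. At $t=0$ the inequality is $\alpha\ge s^2$. At $t=s^2$ we have
\[
1+s^2-\alpha-\frac{s^2}{\alpha}\le(1-s)^2\le(1-s)^2\frac{(1+s)^2}{1+3s^2}=(1-s^2)\Big(1-\frac{s^2}{\beta}\Big),
\]
where the middle step uses $s\ge s^2$. For $\omega=0$, the claim follows from $\beta\ge s^2$.
\end{proof}

Now fix $\theta>0$ and multipliers $\beta_e\in(0,1)$. We introduce unknowns $Q_v$ for the free vertices and $Y_e,W_e$ for the edges $e=(v,v')$, and set
\[
Z_e=\begin{bmatrix}Q_v&Y_e^\top\\Y_e&W_e\end{bmatrix},\qquad S_e=[A_v~~B_v]\,Z_e\,[A_v~~B_v]^\top .
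\]
Consider the LMIs
\begin{gather}
Q_v\succ0,\qquad Z_e\succeq0,\qquad UQ_vU^\top\preceq rI,\qquad \bar UW_e\bar U^\top\preceq \bar rI,\label{eq:lmi1}\\
\frac{S_e}{\beta_e}+\frac{\theta^2\omega\omega^\top}{1-\beta_e}\preceq Q_{v'}\quad\text{for every vertex $\omega$ of }\Omega_v,\label{eq:lmi2}
\end{gather}
where $(U,r)$ ranges over the constraints of $\X_v$ and $(\bar U,\bar r)$ over those of $\U_e$. If $\Omega_v=\{0\}$, we replace \eqref{eq:lmi2} by $S_e\preceq Q_{v'}$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as}, the following statements hold.
\begin{enumerate}
\item[(i)] Any solution of \eqref{eq:lmi1}--\eqref{eq:lmi2} gives an affine design at level $\theta$, with $\xi_v=E(Q_v)$ and $\kappa_e(x)=Y_eQ_v^{-1}x$.
\item[(ii)] Let $\theta<\sqrt3/2$ and $\tau=4\theta^2/3$. Let $J\ge0$ be the least integer such that $\tau^J\le\|\omega\|^2/R^2$ for all nonzero disturbance vertices $\omega$. If an affine design at level $1$ exists, then \eqref{eq:lmi1}--\eqref{eq:lmi2} is feasible for one of the $(J+1)^T$ choices
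\[
\beta_e\in\{1-\tfrac34\tau^j:\ j=0,\dots,J\}.
\]
\item[(iii)] For fixed $T$ and fixed $\theta<\sqrt3/2$, Problem~\ref{pb} can be solved in time polynomial in the bit size of the instance and of $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With $K_e=Y_eQ_v^{-1}$, a Schur complement gives $K_eQ_vK_e^\top\preceq W_e$. Hence $(A_v+B_vK_e)Q_v(A_v+B_vK_e)^\top\preceq S_e$. The state and input constraints follow from \eqref{eq:lmi1}. The transitions follow from \eqref{eq:lmi2}, Lemma~\ref{lem:S} and convexity.

(ii) Suppose that $D=-D$, that $D'=-D'$ is convex, and that $\{c\}\oplus D\subseteq D'$. Then $\{-c\}\oplus D\subseteq D'$ too, so $D\subseteq D'$. Apply this to the three inclusions of Definition~\ref{def:design}. It shows that an affine design remains a design when all centers and controller offsets are set to zero. Let $K_e$ be its gains, and put $Y_e=K_eQ_v$ and $W_e=K_eQ_vK_e^\top$. Then \eqref{eq:lmi1} holds, and $E(S_e)\oplus\Omega_v\subseteq E(Q_{v'})$.

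This settles the edges with $\Omega_v=\{0\}$. For any other edge, let $\beta$ be given by Lemma~\ref{lem:one}. As $Q_{v'}\preceq R^2I$, the first inequality in \eqref{eq:one} gives $\frac34\tau^J\le1-\beta\le\frac34$. Some grid value $\beta_e$ therefore satisfies
\[
\tau(1-\beta)\le1-\beta_e\le1-\beta .
\]
Thus $1/\beta_e\le1/\beta$ and $\theta^2/(1-\beta_e)\le\frac34/(1-\beta)$, and \eqref{eq:one} implies \eqref{eq:lmi2}.

(iii) Increasing $\theta$ slightly, we may assume that it is rational. The number $J$ is polynomial in the bit size, and the solution built in (ii) has entries in $[-R^2,R^2]$. For each grid point, minimize over this box the largest eigenvalue violation of the LMIs, with $Q_v\succ0$ relaxed to $Q_v\succeq0$. The ellipsoid method \cite{gls} either shows that the box contains no solution, or finds a rational point that satisfies every LMI up to $\eps I$. Its running time is polynomial in the bit size and in $\log(1/\eps)$. If the first outcome occurs at every grid point, then by (ii) no affine design at level $1$ exists.

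Otherwise, add $2\eps I$ to each free $Q_v$ and to each $Z_e$, and compute the gains from the new $Z_e$. These matrices are now positive definite, and the other LMIs hold up to $c\eps I$, with $c$ of polynomial bit size. We have $E(Q+tI)\subseteq E(Q)\oplus\sqrt t\,\B$ and $(1+t)\X_v\subseteq\X_v\oplus tR\B$, and likewise for $\U_e$. The argument of (i) thus gives an $\eta$-design for some $\eps$ of polynomial bit size.
\end{proof}

The proof of (ii) changes neither the shapes nor the gains. For a stage cost $\|L[x^\top~u^\top]^\top\|^2$, one can therefore add the LMIs $LZ_eL^\top\preceq\widetilde{\mathcal J}_eI$ and keep the transition cost bounds $\widetilde{\mathcal J}_e$ of the original design.

\section{Lower bounds}

\subsection{Preliminary results}

We use the following standard consequence of the PCP theorem and parallel repetition.

\begin{lemma}[Label Cover \cite{almss,raz}]\label{lem:LC}
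For every $\eps>0$ there is an integer $m$ with the following property. Consider a bipartite graph in which each edge, from a left vertex $v$ to a right vertex $v'$, carries a map $\pi:[m]\to[m]$. A labeling $\ell$ of the vertices by $[m]$ satisfies this edge if $\pi(\ell(v))=\ell(v')$. It is NP-hard to distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies a fraction less than $\eps$.\envend
\end{lemma}

We convert this into a statement about sums of at most three numbers.

\begin{lemma}\label{lem:sets}
For every $\eps\in(0,1/10)$ there is $\gamma>0$ such that, given a family $\Cc$ of nonempty subsets of $[N]$ of size at most three, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(Y)] Some $\chi\in\{0,1\}^N$ satisfies $\sum_{i\in C}\chi_i=1$ for all $C\in\Cc$.
\item[(N)] Every $q\in[0,\infty)^N$ with $|\sum_{i\in C}q_i-1|\le\gamma$ for all $C\in\Cc$ has both of these properties:
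\begin{enumerate}
\item[(a)] some $C\in\Cc$ of size three has $q_i\ge\frac13-3\eps$ for all $i\in C$;
\item[(b)] some index $i$ has $\gamma\le q_i\le\eps$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:LC} with $\eps/2$, and set $\gamma=\eps/(8m)$. The indices are the pairs $(v,S)$, where $v$ is a vertex on either side and $\emptyset\ne S\subseteq[m]$. The family $\Cc$ contains
\begin{itemize}
\item $\{(v,S_1),\dots,(v,S_j)\}$, for each vertex $v$ and each partition of $[m]$ into $j\le3$ nonempty parts;
\item $\{(v',\{b\}),\,(v,[m]\setminus\pi^{-1}(b))\}$, for each edge $(v,v')$ with map $\pi$ and each $b\in[m]$, the second pair being omitted if its set is empty.
\end{itemize}
Since $m$ is constant, this construction takes polynomial time. If $\ell$ satisfies all edges, then (Y) holds with $\chi_{(v,S)}=1$ exactly when $\ell(v)\in S$.

Suppose now that every labeling satisfies a fraction less than $\eps/2$, and let $q$ be as in (N). Write $q_v(S)=q_{(v,S)}$, $q_v(\emptyset)=0$ and $p_v(S)=\sum_{a\in S}q_v(\{a\})$. For disjoint $S,S'$, compare the partition formed by $S$, $S'$ and the rest with the one formed by $S\cup S'$ and the rest. This gives $|q_v(S\cup S')-q_v(S)-q_v(S')|\le2\gamma$. By induction,
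\begin{equation}\label{eq:add}
|q_v(S)-p_v(S)|\le2(m-1)\gamma,\qquad |p_v([m])-1|\le2m\gamma=\eps/4 .
\end{equation}

Assume that every left vertex has a label $\ell(v)$ with $q_v(\{\ell(v)\})\ge\eps$. For an edge $(v,v')$, put $b=\pi(\ell(v))$ and $S=\pi^{-1}(b)$. Then
\[
q_{v'}(\{b\})\ge1-\gamma-q_v([m]\setminus S)\ge q_v(S)-2\gamma\ge p_v(S)-2m\gamma\ge3\eps/4 .
\]
By \eqref{eq:add}, at most $2/\eps$ labels of $v'$ have weight at least $3\eps/4$. Choosing $\ell(v')$ uniformly among them satisfies each edge with probability at least $\eps/2$, a contradiction.

Hence some vertex $v$ has $q_v(\{a\})<\eps$ for all $a$. The largest of these weights is at least $(1-\eps/4)/m\ge\gamma$, which proves (b). Next, collect labels one at a time until their total weight reaches $1/3$, and do this a second time with the remaining labels. We obtain disjoint sets $S_1,S_2$ with $\frac13\le p_v(S_j)<\frac13+\eps$. The rest $S_3$ has $p_v(S_3)\ge\frac13-\frac94\eps>0$. By \eqref{eq:add}, this partition satisfies (a).
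\end{proof}

The numbers $q_i$ will be squared half-widths of a cell. For a linear function $f$, define
\[
w_v(f)=\tfrac12\big(\max_{\xi_v}f-\min_{\xi_v}f\big)=\sqrt{f^\top Q_vf}.
\]
This quantity does not depend on the center, and it satisfies the parallelogram law
\begin{equation}\label{eq:par}
w_v(f+g)^2+w_v(f-g)^2=2w_v(f)^2+2w_v(g)^2 .
\end{equation}

\begin{lemma}\label{lem:w}
Consider an $\eta$-design at level $\lambda$, with arbitrary controllers. Along each edge $e=(v,v')$,
\begin{equation}\label{eq:prop}
w_{v'}(f)\ge w_v(A_v^\top f)-\max_{u\in\U_e\oplus\eta\B}|f^\top B_vu|+\lambda\max_{\omega\in\Omega_v}f^\top\omega-\eta\|f\| .
\end{equation}
Moreover, if $|C|\le3$, $\|f_i\|\le1$ and $(\sum_{i\in C}|f_i^\top x|)^2\le r$ on $\X_v$, then
\begin{equation}\label{eq:pack}
\sum_{i\in C}w_v(f_i)^2\le(\sqrt r+3\eta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:prop}, take a maximizer of $f^\top A_vx$ on $\xi_v$ with a maximizer of $f^\top\omega$, and then the two minimizers. Both successors lie in $\xi_{v'}\oplus\eta\B$. Subtracting the values of $f$ at these successors gives the inequality. For \eqref{eq:pack}, every choice of signs satisfies $w_v(\sum_i\pm f_i)\le\sqrt r+3\eta$. Square this and average over the signs.
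\end{proof}

We also need a converse of \eqref{eq:pack}. If $f_i^\top Qf_j=0$ for $i\ne j$, then all choices of signs give the same half-width, so
\begin{equation}\label{eq:conv}
\max_{x\in E(Q)}\Big(\sum_i|f_i^\top x|\Big)^2=\sum_if_i^\top Qf_i .
\end{equation}

\subsection{The threshold for few transitions}

The \emph{reach-and-stay skeleton} has one starting vertex, one free vertex, an edge from the first to the second, and a loop at the second. The \emph{tree} $\mathcal T_k$ has starting vertices $0,0'$, free vertices $1,\dots,k+2$, and the edges $0\to1\to\dots\to k+2$ and $0'\to2$. Its vertices have at most one outgoing edge, as in a shortest-path tree.

\begin{theorem}\label{th:sharp}
For every $\theta>\sqrt3/2$ there are $\eta>0$ and $k$ such that it is NP-hard to distinguish
\begin{itemize}
\item instances that have an affine design at level $1$, from
\item instances that have no $\eta$-design at level $\theta$, even with arbitrary controllers.
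\end{itemize}
This holds for the reach-and-stay skeleton, and also for $\mathcal T_k$. In both cases $(A,B,\Omega)$ is the same at all vertices, the input set is one box, and the region is one polytope. In particular, Problem~\ref{pb} is NP-hard for $T=2$ and every $\theta>\sqrt3/2$.
\end{theorem}

The idea is to force the squared half-widths $q_i$ to sum to one on each $C\in\Cc$. Disturbances increase this sum at a rate proportional to at least $\sum_{i\in C}\sqrt{q_i}$, which is $\sqrt3$ for a balanced triple. For the triple $(1,0,0)$, two different multipliers achieve the rate $1+\frac14+\frac14=\frac32$ in the same units. The quotient of these rates is $\sqrt3/2$.

\begin{proof}
An $\eta$-design at one level is also one at all lower levels, so we may assume $\theta\le1$. Choose $\eps\in(0,1/10)$ with $\theta\sqrt{1-9\eps}>\sqrt3/2$, and take $\gamma$ and $(N,\Cc)$ from Lemma~\ref{lem:sets}. For an integer $k\ge2$, fixed at the end, put
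\[
\delta=k^{-2},\qquad\rho=1-\delta,\qquad h=\frac{\delta^2}{1-\rho^2}=\frac{\delta}{2-\delta},\qquad\eta=k^{-3}.
\]

\emph{The instance.} The system consists of $N$ identical blocks. We write the block index $i$ only when needed. A block has states $z,z',a',b',a,b,y_1,\dots,y_k$ and inputs $u,u'$. With the abbreviations $y_0=(a+b)/2$ and $\bar y=(a-b)/2$, its undisturbed dynamics are
\begin{equation}\label{eq:block}
\begin{aligned}
z^+&=0,&\quad (a')^+&=\rho u',&\quad a^+&=\rho(z+a'),\\
(z')^+&=0,& (b')^+&=\rho z',& b^+&=\rho(2b'+u),
\end{aligned}
\qquad y_j^+=\rho y_{j-1}\quad(j\in[k]).
\end{equation}
Let $\Omega=\co\{\pm\delta e_{y_{i,j}}:i\in[N],\,j\in[k]\}$ and $\U=[-1-\delta,1+\delta]^{2N}$. The region $\X$ is defined by $\|x\|_\infty\le2$ and, for all $C\in\Cc$,
\begin{equation}\label{eq:X}
\Big(\sum_{i\in C}|\bar y_i|\Big)^2\le|C|-1+\delta,\qquad
\Big(\sum_{i\in C}|y_{i,k}|\Big)^2\le1+2kh+\delta .
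\end{equation}
Each of these constraints is an intersection of at most four slabs of the form in Assumption~\ref{as}.

To define the starting cell, consider two controllers for one block. For $\sigma=\pm1$, the \emph{entry controller} is $(u,u')=\sigma(z,z')$, with closed-loop matrix $\rho M_\sigma$. The \emph{loop controller} is $(u,u')=(-b',0)$, with closed-loop matrix $\rho M$. The matrix $M$ is nilpotent, so $G=\sum_{j\ge0}M^j(M^j)^\top$ is well defined, with $G\succeq I$ and $MGM^\top\preceq G$. Fix a rational $\mu>0$, depending only on $k$, such that $\mu\|G\|\le\delta/3$ and $\mu\|M_{\pm1}\|^2\le1$. The matrix of the starting cell is block diagonal, with blocks
\[
P=e_ze_z^\top+e_{z'}e_{z'}^\top+\mu^2I .
\]
For fixed $k$, the instance is built in polynomial time. Repeating the free cell turns any reach-and-stay design, or $\eta$-design, into one for $\mathcal T_k$. It thus suffices to treat case (Y) for the reach-and-stay skeleton and case (N) for $\mathcal T_k$.

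\emph{Case (Y).} In a block with bit $\chi$, use the two controllers above with $\sigma=2\chi-1$. Set $d=e_a+\sigma e_b$ and $d'=\sigma e_{a'}+e_{b'}$, and let
\[
Q=dd^\top+d'd'^\top+\sum_{j=1}^k\big(\chi+(1-\chi)jh\big)e_{y_j}e_{y_j}^\top+\mu G\succ0 .
\]
From \eqref{eq:block},
\[
M_\sigma e_z=d,\quad M_\sigma e_{z'}=d',\quad Md'=\sigma d,\quad Md=\chi e_{y_1},\quad Me_{y_j}=e_{y_{j+1}},
\]
where $e_{y_{k+1}}=0$. Since also $\mu^2M_\sigma M_\sigma^\top\preceq\mu G$, both $S=M_\sigma PM_\sigma^\top$ and $S=MQM^\top$ satisfy
\begin{equation}\label{eq:slack}
S+(1-\chi)h\sum_{j=1}^ke_{y_j}e_{y_j}^\top\preceq Q .
\end{equation}

Let $\hat Q$ and $\hat S$ be the block-diagonal matrices of the whole system, and take the free cell to be $E(\hat Q)$. For either transition, the undisturbed image is $E(\rho^2\hat S)$. Consider a disturbance vertex $\pm\delta e$ in block $i$.
\begin{itemize}
\item If $\chi_i=0$, take $\beta=\rho^2$. Condition \eqref{eq:S} becomes $\hat S+hee^\top\preceq\hat Q$, which follows from \eqref{eq:slack}.
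\item If $\chi_i=1$, take $\beta=\rho$. Condition \eqref{eq:S} becomes $\rho\hat S+\delta ee^\top\preceq\hat Q$, which holds because $\hat S\preceq\hat Q$, $ee^\top\preceq\hat Q$ and $\rho+\delta=1$.
\end{itemize}
By convexity, both transitions hold at level $1$. The inputs are bounded by $\sqrt{1+\mu^2}$ on entry and by $\sqrt{1+\delta/3}$ in the loop, so they lie in $\U$. The diagonal entries of $\hat Q$ are at most $1+\delta/3$. Finally, the half-widths of the cell satisfy
\[
w(\bar y_i)^2\le1-\chi_i+\delta/3,\qquad w(y_{i,k})^2\le\chi_i+(1-\chi_i)kh+\delta/3 .
\]
As $\sum_{i\in C}\chi_i=1$ and $\hat Q$ is block diagonal, \eqref{eq:conv} gives \eqref{eq:X}. We have obtained an affine design at level $1$.

\emph{Case (N).} Suppose that $\mathcal T_k$ has an $\eta$-design at level $\theta$. All constants in the $O(\cdot)$ terms below are absolute. In each block, \eqref{eq:prop} applied to the edges $0'\to2$, $0\to1$ and $1\to2$ gives
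\[
w_2(a)\ge\rho-\eta,\qquad w_1(b')\ge\rho-\eta,\qquad w_2(b)\ge\rho\big(2w_1(b')-1-\delta-\eta\big)-\eta .
\]
Thus $w_2(a)$ and $w_2(b)$ are at least $1-O(k^{-2})$. Define $q_i=w_2(y_{i,0})^2$ and $\bar q_i=w_2(\bar y_i)^2$. By \eqref{eq:par},
\[
q_i+\bar q_i=\tfrac12\big(w_2(a_i)^2+w_2(b_i)^2\big)\ge1-O(k^{-2}).
\]
The first constraint in \eqref{eq:X} and \eqref{eq:pack} give $\sum_{i\in C}\bar q_i\le|C|-1+O(k^{-2})$. Hence
\begin{equation}\label{eq:cover}
\sum_{i\in C}q_i\ge1-O(k^{-2})\qquad\text{for all }C\in\Cc .
\end{equation}

Along the remaining edges, \eqref{eq:prop} gives $w_{j+2}(y_j)\ge\rho\,w_{j+1}(y_{j-1})+\theta\delta-\eta$. Since $\eta/\delta=1/k$, iteration yields
\[
w_{k+2}(y_{i,k})\ge\rho^k\sqrt{q_i}+(\theta-1/k)(1-\rho^k).
\]
Both terms on the right are nonnegative. Square, sum over $C$, and apply \eqref{eq:pack} to the second constraint in \eqref{eq:X}. As $2kh=1/k+O(k^{-3})$, this gives
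\begin{equation}\label{eq:main}
\rho^{2k}\sum_{i\in C}q_i+2\rho^k(1-\rho^k)\Big(\theta-\frac1k\Big)\sum_{i\in C}\sqrt{q_i}\le1+\frac1k+O(k^{-2}).
\end{equation}
We have $\rho^k=1-1/k+O(k^{-2})$. Dropping the second term of \eqref{eq:main} and using \eqref{eq:cover} shows that $|\sum_{i\in C}q_i-1|=O(1/k)$. Substituting \eqref{eq:cover} into the first term of \eqref{eq:main} shows that
\begin{equation}\label{eq:final}
2\theta\sum_{i\in C}\sqrt{q_i}\le3+O(1/k)\qquad\text{for all }C\in\Cc .
\end{equation}
For large $k$, property (a) of Lemma~\ref{lem:sets} applies to $q$. It provides a set $C$ for which the left-hand side of \eqref{eq:final} is at least $2\sqrt3\,\theta\sqrt{1-9\eps}>3$. This is a contradiction for all sufficiently large $k$. The required $k$ depends only on $\theta$, $\eps$ and $\gamma$, and hence only on $\theta$.
\end{proof}

If the loop is deleted from the reach-and-stay skeleton, the problem is a semi-definite program, by the observation in \cite{egidio} recalled in the introduction. One additional transition therefore lowers the threshold from $1$ to $\sqrt3/2$.

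\subsection{Many transitions}

The search in Theorem~\ref{th:upper} is exponential in $T$. The next result shows that a smaller constant $\theta$ cannot make the problem polynomial in $T$, unless P${}={}$NP.

\begin{theorem}\label{th:many}
Let the skeleton be part of the input, and let the dynamics, disturbance sets and regions depend on the vertex. For every $\theta>0$ there is $\eta>0$ such that it is NP-hard to distinguish instances that have an affine design at level $1$ from instances that have no $\eta$-design at level $\theta$, even with arbitrary controllers.
\end{theorem}

\begin{proof}
Choose $0<\eps<\min\{\theta^2/2,1/10\}$, and take $\gamma$ and $(N,\Cc)$ from Lemma~\ref{lem:sets}. Let $\nu\in(0,1/2]$ be a small rational number, fixed at the end, and put $\eta=\nu^3$.

\emph{The instance.} The state is $x=(y,\bar y,z)\in\R^N\times\R^N\times\R$, and $\U=[-1,1]^N$. There are two starting vertices, $+$ and $-$, both with cell $\B$, and free vertices $0,1,\dots,N$. The edges are $\pm\to0$ and, for $i\in[N]$, $0\to i$ and $i\to i$. The dynamics are
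\[
\begin{array}{ll}
\text{at }\pm:& y^+=u,\quad\bar y^+=\pm(y-u),\quad z^+=0,\\[2pt]
\text{at }0:& x^+=x,\\[2pt]
\text{at }i\in[N]:& y_i^+=(1-\nu^2)y_i+\nu^3u_i,\quad z^+\in\lambda[-\nu,\nu],\quad\text{all other coordinates become }0 .
\end{array}
\]
All regions have the constraint $\|x\|_\infty\le2$. In addition, we impose
\[
\X_0:\ \Big(\sum_{i\in C}|y_i|\Big)^2\le1+\nu,\ \ \Big(\sum_{i\in C}|\bar y_i|\Big)^2\le|C|-1+\nu\ \ (C\in\Cc),\qquad
\X_i:\ (|\bar y_i|+|z|)^2\le1+\nu .
\]

\emph{Case (Y).} Use $u_i=\chi_iy_i$ on the edges $\pm\to0$, and $u=0$ on the edges $0\to i$. Take centered cells with
\[
Q_0=\diag(\chi,\mathbf 1-\chi,0)+\nu^6I,\qquad Q_i=Q_0+\big(\chi_i+(1-\chi_i)\nu^2\big)e_ze_z^\top .
\]
The image of each starting cell is $E(\diag(\chi,\mathbf 1-\chi,0))$, and $Q_0\preceq Q_i$, so these transitions hold. The region constraints follow from \eqref{eq:conv}.

It remains to check the loops. If $\chi_i=1$, use $u=0$. Every successor then satisfies $(x^+)^\top Q_i^{-1}x^+\le(1-\nu^2)^2+\nu^2\le1$. If $\chi_i=0$, then $|y_i|\le\nu^3$ on the cell, so the input $u_i=-(1-\nu^2)y_i/\nu^3$, with the other entries zero, is admissible. The successor has only a $z$-coordinate, of size at most $\nu$, and it lies in the cell.

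\emph{Case (N).} Suppose that an $\eta$-design at level $\theta$ exists. Put $q_i=w_0(y_i)^2$ and $\bar q_i=w_0(\bar y_i)^2$. On the edge $\pm\to0$ we have $y_i^+\pm\bar y_i^+=y_i$, so \eqref{eq:prop} gives $w_0(y_i\pm\bar y_i)\ge1-\eta$. By \eqref{eq:par}, $q_i+\bar q_i\ge1-2\eta$. Applying \eqref{eq:pack} to $\X_0$, we obtain $|\sum_{i\in C}q_i-1|=O(\nu)$ for all $C\in\Cc$, with an absolute constant.

For small $\nu$, property (b) of Lemma~\ref{lem:sets} provides $i$ with $\gamma\le q_i\le\eps$. Write $Y=w_i(y_i)\le3$ and $Z=w_i(z)$. The edge $0\to i$ gives $Y\ge\sqrt{q_i}-\eta$ and $w_i(\bar y_i)^2\ge1-\eps-O(\nu)$. With \eqref{eq:pack} applied to $\X_i$, we get, for small $\nu$,
\begin{equation}\label{eq:YZ}
Y\ge\sqrt\gamma/2,\qquad Z^2\le\eps+O(\nu).
\end{equation}

Let $t=2\nu Y/\theta$, which is at most $1$ for small $\nu$. By \eqref{eq:par}, one of the two functions $f=y_i\pm tz$ satisfies $w_i(f)^2\le Y^2+t^2Z^2$. Applying \eqref{eq:prop} to this function on the loop gives
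\[
(1-\nu^2)Y+t\theta\nu-4\nu^3\le w_i(f)\le Y+\frac{t^2Z^2}{2Y}.
\]
Substitute $t$, subtract $Y$ and divide by $\nu^2Y$. The result is
\[
1\le\frac{2Z^2}{\theta^2}+\frac{4\nu}{Y}.
\]
By \eqref{eq:YZ} and $2\eps<\theta^2$, this fails once $\nu$ is small enough in terms of $\theta$, $\eps$ and $\gamma$.
\end{proof}

\section{Analytical examples}

The following examples show, without any complexity assumption, that one multiplier per transition can lose a factor arbitrarily close to $\sqrt3/2$.

\subsection{One transition in the plane}

Let $\rho\in(0,1)$, $\delta=1-\rho$ and $h=\delta/(1+\rho)$. Consider
\[
x^+\in\{\diag(\rho,0)\,x\}\oplus\lambda\,\co\{\pm\delta e_1,\pm\delta e_2\},
\]
and a loop at the cell $E(\diag(1,h))$. Lemma~\ref{lem:S} certifies this loop at level $1$, with $\beta=\rho$ for $\pm\delta e_1$ and $\beta=\rho^2$ for $\pm\delta e_2$. A common multiplier certifies level $\lambda$ exactly when
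\[
\lambda^2\delta^2\le\min\big\{(1-\beta)(1-\rho^2/\beta),\ (1-\beta)h\big\}.
\]
The first expression increases on $(0,\rho]$, the second decreases, and they meet at $\beta=\rho(1+\rho)/2<\rho$. The best level is therefore given by
\[
\lambda^2=\frac{2+\rho}{2+2\rho},
\]
which tends to $3/4$ as $\rho\to1$. The constant in Lemma~\ref{lem:one} is thus optimal already in dimension two.

\subsection{Reaching a cell and staying in it}

Re-optimizing the cell and the gains does not remove this loss. Take the reach-and-stay instance of Theorem~\ref{th:sharp} with $N=3$ and $\Cc=\{\{1,2,3\}\}$. It satisfies (Y), so it has an affine design at level $1$.

Suppose that \eqref{eq:lmi1}--\eqref{eq:lmi2} is feasible for some $\theta$, with an arbitrary multiplier $\beta$ on the loop. Let $t_j=\sum_{i=1}^3w(y_{i,j})^2$ on the resulting cell. The derivation of \eqref{eq:cover} does not use (N), so $t_0\ge1-O(k^{-2})$. The diagonal entries of \eqref{eq:lmi2} and the Cauchy--Schwarz inequality give
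\[
t_j\ge\frac{\rho^2t_{j-1}}{\beta}+\frac{3\theta^2\delta^2}{1-\beta}\ge\big(\rho\sqrt{t_{j-1}}+\sqrt3\,\theta\delta\big)^2 .
\]
Hence $\sqrt{t_k}\ge\rho^k\sqrt{t_0}+\sqrt3\,\theta(1-\rho^k)$. On the other hand, \eqref{eq:X} requires $\sqrt{t_k}\le1+1/(2k)+O(k^{-2})$. It follows that $\theta\le\sqrt3/2+O(1/k)$.

\section{Conclusions and Future Work}

Unless P${}={}$NP, the exact and efficient transition design of \cite{egidio} does not extend to the joint design of ellipsoidal cells and controllers. For symmetric data and any fixed bound $T\ge2$ on the number of transitions, the threshold for the tolerated disturbance level is $\sqrt3/2$, and a search over one multiplier per transition comes arbitrarily close to it. For general skeletons with vertex-dependent dynamics, every positive constant ratio is NP-hard.

Several cases remain open. Theorem~\ref{th:upper} uses symmetry, so it gives no guarantee for off-center data, and the value $\theta=\sqrt3/2$ itself is not decided here. The lower bounds let the state dimension grow, and they use a cell with two incoming transitions. They do not cover an isolated loop or a path without merging, for which a better ratio may be possible.

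\end{document}
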